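# Limits of Faithful Data Selection: How Far Efficient Algorithms Can Beat a Random Subset

Claude

*Autonomous unpublished manuscript*

## Abstract

If a training set contains a subset that reproduces full-data training exactly, how good a subset can be found in polynomial time? Inane, Haghifam, Dziugaite and Mitliagkas (2026) score subsets by their trajectory gradient discrepancy, and prove that their swap algorithm does no worse than a uniformly random subset. We show that this guarantee is essentially the best possible, and we determine the room that remains. Fix a retention fraction $\lambda\le 1/2$ and suppose that some $\lambda n$ of the $n$ examples have discrepancy zero. The largest fraction of a random subset's discrepancy that an efficient selector can be guaranteed to remove is
$$\frac{4\lambda^2+o(1)}{\ln n}.$$
When all centered gradients have the same norm, the constant $4\lambda^2$ becomes $\lambda/(1-\lambda)$. A selector that may keep any number of examples, or keep and reweight up to half of them, still gains at most $(1+o(1))/\ln n$ over a random subset of the same size. The lower bounds assume that NP has no randomized quasi-polynomial algorithms. They hold for mean estimation, and they apply to the true Kullback–Leibler divergence as well as to its proxy.

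## 1 Introduction

Many data selection methods look for a subset whose average gradient is close to that of the whole training set (Mirzasoleiman et al., 2020; Killamsetty et al., 2021). Inane et al. (2026) give this practice a foundation. They prove that competing with the subset of lowest population risk requires a large validation set. They propose to seek instead a *faithful* subset, on which training produces nearly the same distribution over models as on the full data. For Langevin training, they bound the KL divergence between the two distributions by a discrepancy $G_T$ that depends only on the training set.

What remains is an optimization problem. They observe that solving it exactly is NP-hard, give a local search that is at least as good as random selection, and suggest stronger solvers as a route to better subsets. In benchmarks, meanwhile, random selection is hard to beat (Guo et al., 2022).

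Earlier theory does not say how much a stronger solver could achieve. Hanneke et al. (2025) study when good subsets exist, including for mean estimation. For several notions of vector discrepancy, it is NP-hard to tell zero from a constant multiple of the worst-case bound (Charikar et al., 2011; Spielman and Zhang, 2022; Zhang, 2022). This leaves open whether most of the error of a random subset can be removed. Closest to our problem is Boolean quadratic programming. It has an $O(\log n)$ approximation (Nemirovski et al., 1999; Charikar and Wirth, 2004) and a matching integrality gap (Alon et al., 2006; Khot and O'Donnell, 2009). Following Arora et al. (2005), Minzer and Zheng (2024) proved hardness within $(\log n)^{1-o(1)}$ under quasi-polynomial reductions. Their result involves no cardinality budget and no promise of a solution with zero error.

We use the setting of Inane et al. Let $S=(Z_1,\dots,Z_n)$ be a training set and $\ell$ a loss. Let $\theta_t$ be the iterates of the Unadjusted Langevin Algorithm (ULA) on $S$, with step sizes $h_t$ and inverse temperatures $\beta_t$. Put $\zeta_i(\theta)=\nabla\ell(\theta,Z_i)-\frac1n\sum_j\nabla\ell(\theta,Z_j)$ and
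$$C_{ij}=\sum_{t<T}\frac{\beta_th_t}{4}\,\mathbb E\langle\zeta_i(\theta_t),\zeta_j(\theta_t)\rangle,\qquad G_T(I)=\frac{\mathbf 1_I^\top C\,\mathbf 1_I}{|I|^2}.$$
Then $C\succeq0$ and $C\mathbf 1=0$. We assume $C\neq0$. A uniformly random subset of size $m$ has expected discrepancy
$$\overline G(m)=\frac{n-m}{mn(n-1)}\operatorname{tr}C,$$
which is the guarantee that Inane et al. prove for swap descent. For $0<|I|<n$, define the *advantage*
$$\operatorname{adv}(I)=1-\frac{G_T(I)}{\overline G(|I|)}=1-\frac{n(n-1)}{|I|(n-|I|)}\cdot\frac{\mathbf 1_I^\top C\,\mathbf 1_I}{\operatorname{tr}C}.\tag{1}$$
A random subset has expected advantage $0$, and a subset with zero discrepancy has advantage $1$. A set and its complement have the same advantage, so we take $\lambda\le1/2$.

We ask two questions. **(1)** When some subset of size $\lambda n$ has advantage $1$, what advantage can be reached efficiently? **(2)** Do a larger budget or example weights help?

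### Contributions

- **A computational limit on faithfulness.** No efficient selector can guarantee advantage $(4\lambda^2+\varepsilon)/\ln n$, even when a subset of the required size has exactly the same gradient field as the full data (Theorem 2.1(a)).
- **One obstruction for all budgets and weights.** However small the fixed fraction $\lambda$ is, the advantage stays below $(1+\varepsilon)/\ln n$ for subsets of every size. The same holds for weighted subsets of size up to $n/2$ (Theorem 2.1(b)).
- **An algorithm that attains the limit.** Semidefinite rounding achieves $(4\lambda^2-o(1))/\ln n$. For equal gradient norms, a shifted rounding achieves the constant $\lambda/(1-\lambda)$, which is also optimal (Theorem 3.1).

## 2 Computational Limits of Faithful Subset Selection

Call an instance *$\lambda$-perfect* if $G_T(I)=0$ for some $I$ of size $\lambda n$. Call it *equal-norm* if all $C_{ii}$ are equal. A *weighting with budget $m$* is a probability vector $\omega\in\mathbb R^n$ with at most $m$ nonzero entries. Its advantage is $\operatorname{adv}_m(\omega)=1-\omega^\top C\omega/\overline G(m)$.

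**Theorem 2.1.** *Fix a rational $\lambda\in(0,1/2]$ and $\varepsilon>0$. Consider training sets of $n$ rational vectors with mean zero, under the loss $\ell(\theta,z)=\frac12\|\theta-z\|^2$. Both of the following problems are NP-hard under deterministic quasi-polynomial reductions.*

*(a) Distinguish $\lambda$-perfect instances from those in which every $I$ of size $\lambda n$ has*
$$\operatorname{adv}(I)\le\frac{4\lambda^2+\varepsilon}{\ln n}.$$

*(b) Among equal-norm instances, distinguish $\lambda$-perfect instances from those in which, for every $1\le m<n$, every weighting with budget $m$ has*
$$\operatorname{adv}_m(\omega)\le\Big((1+\varepsilon)\frac{m}{n-m}+\varepsilon\Big)\frac1{\ln n}.$$

*If $1/\ln n$ is replaced by any positive constant, both problems are NP-hard under polynomial-time reductions.*

Appendix B contains the proof. The theorem has three consequences.

**Perfect subsets are hard to exploit.** Suppose a polynomial-time selector has expected advantage $(4\lambda^2+2\varepsilon)/\ln n$ on all large $\lambda$-perfect instances. Since $\operatorname{adv}\le1$, it exceeds the bound in (a) with probability at least $\varepsilon/\ln n$. The advantage can be computed exactly, so repeating the selector solves problem (a). This would put NP in randomized quasi-polynomial time. The same argument applies to (b).

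**Extra budget and weights barely help.** By complement symmetry, (b) bounds the advantage of every nonempty proper subset by $(1+2\varepsilon)/\ln n$. It gives the same bound for weightings with $m\le n/2$.

**Tightness.** Theorem 3.1 matches (a), and it matches (b) at $m=\lambda n$, including the leading constants.

**Remark 2.2 (a better proxy would not help).** Start ULA from a centered isotropic Gaussian. For our loss, training on $I$ performs the update
$$\theta_{t+1}=(1-h_t)\theta_t+h_t\bar z_I+\sqrt{2h_t/\beta_t}\,\xi_{t+1},$$
where $\bar z_I$ is the subset mean and $\xi_{t+1}$ is standard Gaussian. The output has law $\mathcal N(\gamma\bar z_I,\sigma^2\mathrm{Id})$, where $\gamma=1-\prod_t(1-h_t)$ and $\sigma$ do not depend on $I$. Its KL divergence from full-data training is $\gamma^2\|\bar z_I\|^2/(2\sigma^2)$. If the population is uniform on $S$, its excess risk over full-data training is $\gamma^2\|\bar z_I\|^2/2$. For $\gamma\ne0$, both are fixed positive multiples of $G_T(I)$, so Theorem 2.1 holds for either in place of $G_T$.

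*Proof overview of Theorem 2.1.* The training set consists of $N$ groups, each forming a centered simplex. A subset that takes a fraction $f_v$ of group $v$ pays an error proportional to $f_v(1-f_v)$. It therefore beats random selection to the extent that $f$ varies between groups. A few more coordinates force $f$ to lie near a subspace $\mathcal K$ that encodes a formula. If the formula is satisfiable, $\mathcal K$ contains a $0/1$ vector of mean $\lambda$, which gives a perfect subset.

If it is not, the fluctuations of every $f\in\mathcal K$ come mostly from sums of many small independent terms. Among $N$ suitably chosen groups, such a sum falls about $\sqrt{2\ln N}$ standard deviations below its mean. Since a subset cannot take a negative fraction of a group, the variance of $f$ must be $O(1/\ln N)$. Enforcing $f\in\mathcal K$ takes about $N$ examples per group, so $2\ln N\approx\ln n$. This yields (b).

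For $\lambda<1/2$, the selector gains by first shifting its budget toward the groups whose fluctuations are largest. We choose unequal gradient norms so that the cost of this shift cancels its first-order benefit. That lowers the constant from $\lambda/(1-\lambda)$ to $4\lambda^2$. ∎

Three ingredients are borrowed. Replacing a variable by many copies follows Arora et al. (2005). Penalizing the distance to a subspace of linear functions follows Khot and O'Donnell (2009). Writing PCP consistency as linear equations follows Guruswami et al. (2016) and Briët et al. (2017).

## 3 Optimal Data Selection using Semidefinite Rounding

How can the remaining advantage be collected? Let $m=\lambda n$ and $D=\operatorname{tr}C$. We relax the mean $p$ and covariance $\Gamma$ of the indicator vector of a subset:
$$\min\ p^\top Cp+\langle C,\Gamma\rangle\quad\text{subject to}\quad\Gamma\succeq0,\quad\Gamma_{ii}=p_i(1-p_i),\quad\mathbf 1^\top p=m,\quad\Gamma\mathbf 1=0.\tag{2}$$
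This is a semidefinite program in $p$ and $\Gamma+pp^\top$. Every subset of size $m$ gives the feasible point $(\mathbf 1_I,0)$. The feasible set is bounded, and the moments of a uniform subset lie in its relative interior, so (2) can be solved to additive accuracy $D/n$ in polynomial time. As usual, we ignore the negligible error of sampling Gaussians with finite precision.

> **Algorithm 1 (Semidefinite selection).** Input: $C$ and $m=\lambda n$. Set $t_n=\sqrt{\ln n+8\ln\ln n}$ and $\alpha=4\lambda^2/(t_n^2+4\lambda^2)$.
>
> 1. Solve (2) to additive accuracy $D/n$, obtaining $(p,\Gamma)$.
> 2. With probability $\alpha$, set $y=p$. Otherwise draw $y\sim\mathcal N(\lambda\mathbf 1,\,4\lambda^2\Gamma/t_n^2)$.
> 3. Clip $y$ to $[0,1]^n$, obtaining $f=y+e$. If $\sum_i|e_i|\sqrt{C_{ii}}>\sqrt D/\ln^2n$ or $\sum_i|e_i|>\sqrt n$, reset $f=\lambda\mathbf 1$.
> 4. Select each $i$ independently with probability $f_i$. Add or remove uniformly random examples until exactly $m$ are selected.

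**Theorem 3.1.** *Fix $\lambda\in(0,1/2]$, and let $\operatorname{adv}^\star$ be the largest advantage of a subset of size $\lambda n$.*

*(i) On every instance, the output $\widehat I$ of Algorithm 1 satisfies*
$$\mathbb E\operatorname{adv}(\widehat I)\ge\frac{4\lambda^2-o(1)}{\ln n}\operatorname{adv}^\star-O_\lambda(\ln^{-2}n).$$

*(ii) With a different Gaussian in step 2, on every equal-norm $\lambda$-perfect instance,*
$$\mathbb E\operatorname{adv}(\widehat I)\ge\frac{\lambda/(1-\lambda)-o(1)}{\ln n}.$$

The proof is in Appendix C. Swap descent can be run from $\widehat I$ without losing either guarantee.

**Relation to prior work.** Scaling a Gaussian solution and clipping it is the method of Nemirovski et al. (1999) and Charikar and Wirth (2004). With a budget $\lambda\neq1/2$, the first moments $p$ also matter. Mixing with $p$ gives the optimal constant in (i), and shifting toward $p$ gives it in (ii).

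## 4 Discussion and Limitations

Inane et al. separate the existence of a good subset from the statistical ability to identify one. Our results show that the separation returns for faithfulness, in computational form. Assuming only $\mathrm P\ne\mathrm{NP}$, no deterministic polynomial-time solver improves their random-subset guarantee by a constant factor, even when the optimum is zero.

Our results are asymptotic and worst-case. The hard training sets are high-dimensional and are not i.i.d. samples, so they do not rule out larger gains on image benchmarks. They show that a proof of such gains must use more about the data than the existence of a faithful subset. Algorithm 1 needs the full matrix $C$ and serves to establish tightness. For weighted selectors on instances with unequal norms, we only locate the optimal constant between $4\lambda^2$ and $\lambda/(1-\lambda)$.

## References

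- Alon, N., Makarychev, K., Makarychev, Y., and Naor, A. (2006). Quadratic forms on graphs. *Invent. Math.* 163.
- Arora, S., Berger, E., Hazan, E., Kindler, G., and Safra, M. (2005). On non-approximability for quadratic programs. *FOCS*.
- Briët, J., Regev, O., and Saket, R. (2017). Tight hardness of the non-commutative Grothendieck problem. *Theory of Computing* 13.
- Charikar, M., Newman, A., and Nikolov, A. (2011). Tight hardness results for minimizing discrepancy. *SODA*.
- Charikar, M. and Wirth, A. (2004). Maximizing quadratic programs: extending Grothendieck's inequality. *FOCS*.
- Guo, C., Zhao, B., and Bai, Y. (2022). DeepCore: a comprehensive library for coreset selection in deep learning. *DEXA*.
- Guruswami, V., Raghavendra, P., Saket, R., and Wu, Y. (2016). Bypassing UGC from some optimal geometric inapproximability results. *ACM Trans. Algorithms* 12.
- Hanneke, S., Moran, S., Shlimovich, A., and Yehudayoff, A. (2025). Data selection for ERMs. *COLT*.
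- Håstad, J. and Khot, S. (2005). Query efficient PCPs with perfect completeness. *Theory of Computing* 1.
- Inane, A. M., Haghifam, M., Dziugaite, G. K., and Mitliagkas, I. (2026). Towards faithful data selection: statistical limits and scalable algorithms. arXiv:2610.30442.
- Khot, S. and O'Donnell, R. (2009). SDP gaps and UGC-hardness for Max-Cut-Gain. *Theory of Computing* 5.
- Killamsetty, K., Sivasubramanian, D., Ramakrishnan, G., De, A., and Iyer, R. (2021). GRAD-MATCH: gradient matching based data subset selection for efficient deep model training. *ICML*.
- Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.
- Minzer, D. and Zheng, K. Z. (2024). Near optimal alphabet-soundness tradeoff PCPs. arXiv:2404.07441.
- Mirzasoleiman, B., Bilmes, J., and Leskovec, J. (2020). Coresets for data-efficient training of machine learning models. *ICML*.
- Nemirovski, A., Roos, C., and Terlaky, T. (1999). On maximization of quadratic form over intersection of ellipsoids with common center. *Math. Program.* 86.
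- Spielman, D. and Zhang, P. (2022). Hardness results for Weaver's discrepancy problem. arXiv:2205.01482.
- Zhang, P. (2022). Hardness results for minimizing the covariance of randomly signed sum of vectors. arXiv:2211.14658.

## Appendix A. Notation and Cited Results

The norm $\|\cdot\|$ is Euclidean. Means and variances of vectors are taken over a uniformly random coordinate. A vector $a\in\mathbb R^{U\times\Omega}$ consists of *blocks* $a^u\in\mathbb R^\Omega$. It is an *assignment* if every block is a standard basis vector. We write $\operatorname{top}_J(a^u)$ for the sum of the $J$ largest squared entries of a block, and $\operatorname{top}_J(a)=\sum_u\operatorname{top}_J(a^u)$.

For a subspace $\mathcal W\subseteq\mathbb R^{U\times\Omega}$, we view $\mathcal W^{\otimes k}$ as a subspace of $\mathbb R^{U^k\times\Omega^k}$. Fixing the pairs $(u_j,\sigma_j)$ for all $j\ne i$ gives a *fiber in direction $i$*. Every fiber of a member of $\mathcal W^{\otimes k}$ lies in $\mathcal W$.

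**Fact A.1 (Håstad and Khot, 2005).** *For every integer $j\ge1$, 3SAT has a nonadaptive PCP verifier that uses logarithmically many random bits and reads $r=4j+j^2$ bits of the proof. For a satisfiable formula, some proof is always accepted. For an unsatisfiable formula, every proof is accepted with probability at most $s=2^{1-j^2}$.*

**Fact A.2 (Kolmogorov; Ledoux and Talagrand, 1991, Lemma 8.1).** *For every $\varepsilon>0$ there are $c_1,c_2>0$ with the following property. Let $Y$ be a finite sum of independent centered variables bounded in absolute value by $M$, and let $b^2=\operatorname{Var}Y$. If $t\ge c_1b$ and $tM\le c_2b^2$, then $\mathbb P(Y>t)\ge\exp(-(1+\varepsilon)t^2/(2b^2))$.*

## Appendix B. Proof of the Lower Bound

Fix $\lambda$ and $0<\varepsilon\le1/10$. The reduction takes a formula $\varphi$ of size $\nu$ and an integer $L$ that is sufficiently large in terms of $\lambda$ and $\varepsilon$. Constants in error terms depend only on $\lambda$. Constants in sizes and running times may also depend on $\varepsilon$.

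### B.1 A subspace with no heavy coordinates

**Lemma B.1.** *Given $\varphi$ and $J\ge2$, one can construct in time $\nu^{O(\log J)}$ a rational subspace $\mathcal W\subseteq\mathbb R^{U\times\Omega}$, with $|U|\le\nu^{O(\log J)}$, $\Omega=\{0,1\}^k$ and $k=O(\log J)$, such that:*

*(i) for each $a\in\mathcal W$, all blocks have the same sum $\tau=\tau(a)$;*

*(ii) if $\varphi$ is satisfiable, $\mathcal W$ contains an assignment;*

*(iii) if $\varphi$ is unsatisfiable, $\operatorname{top}_J(a)\le\varepsilon^2\|a\|^2$ for all $a\in\mathcal W$.*

*Proof.* Take the verifier of Fact A.1, with $j$ so large that
$$2s^22^r=2^{3+4j-j^2}\le\varepsilon^2/4.$$
By adding dummy queries, assume that it reads $r$ distinct positions. Let $U_0$ be its set of random strings, and let $\mathrm{Acc}_u\subseteq\{0,1\}^r$ be the views accepted on string $u$. Define $\mathcal W_0\subseteq\mathbb R^{U_0\times\{0,1\}^r}$ by three linear conditions:

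- $a^u$ is supported on $\mathrm{Acc}_u$.
- All blocks have the same sum $\tau$.
- If $u$ and $u'$ read a common position, then $a^u$ and $a^{u'}$ give the same total mass to each value of that bit.

We take $\mathcal W$ to be a tensor power of $\mathcal W_0$. Its block sums do not depend on any one $u_i$, which gives (i). An always-accepted proof gives an assignment in $\mathcal W_0$, and its tensor power gives (ii). For (iii), assume that $\varphi$ is unsatisfiable.

*Step 1: peaked blocks carry little mass.* Let $a\in\mathcal W_0$. Applying soundness to a uniformly random proof gives $\sum_u|\mathrm{Acc}_u|\le s2^r|U_0|$. Since $|\tau|\le|\mathrm{Acc}_u|^{1/2}\|a^u\|$ for each $u$, Cauchy–Schwarz gives
$$|U_0|\,\tau^2\le s2^r\|a\|^2.$$

Call a block $x$ *peaked* if $\|x\|_1<\frac54\|x\|_\infty$. Its largest entry then has absolute value below $4|\tau|/3$, and its other entries have total absolute value below $|\tau|/3$.

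The peaks of two such blocks cannot disagree on a common position. If they did, both values of that bit would have mass below $|\tau|/3$ in absolute value, although these masses sum to $\tau$. So one proof agrees with all the peaks, and at most $s|U_0|$ blocks are peaked. Hence
$$\sum_{u\text{ peaked}}\|a^u\|_\infty^2\le2s|U_0|\tau^2\le\frac{\varepsilon^2}{4}\|a\|^2.\tag{3}$$

*Step 2: one entry per block.* Let $k_1=\lceil2^{r+6}/\varepsilon^2\rceil$, $\mathcal W_1=\mathcal W_0^{\otimes k_1}$ and $a\in\mathcal W_1$. In each block $a^u$, choose an entry $y_u$ of largest absolute value. Varying the $i$-th of its $k_1$ views gives a line of $2^r$ entries. This line is a block of a fiber in direction $i$.

If the line is not peaked, its other entries have squared norm at least $y_u^2/2^{r+4}$. The $k_1$ lines meet only at the chosen entry, so
$$y_u^2\cdot\#\{i:\text{line }i\text{ is not peaked}\}\le2^{r+4}\|a^u\|^2.$$
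For fixed $i$, summing (3) over the fibers in direction $i$ bounds the sum of $y_u^2$ over those $u$ whose line $i$ is peaked by $\varepsilon^2\|a\|^2/4$. Therefore
$$k_1\sum_uy_u^2\le\Big(2^{r+4}+\frac{k_1\varepsilon^2}{4}\Big)\|a\|^2,\qquad\text{and so}\qquad\operatorname{top}_1(a)\le\frac{\varepsilon^2}2\|a\|^2.\tag{4}$$

*Step 3: $J$ entries per block.* Let $k_2=\lceil2\ln J\rceil$, $\mathcal W=\mathcal W_1^{\otimes k_2}$ and $0\ne a\in\mathcal W$. Obtain $b$ from $a$ by keeping the $J$ entries of largest absolute value in each block. Draw $(u,\sigma)$ with probability $b^u(\sigma)^2/\|b\|^2$. The chain rule for entropy gives
$$\ln J\ge H(\sigma\mid u)\ge\sum_{i=1}^{k_2}H(\sigma_i\mid\sigma_{-i},u).$$
Fix an $i$ whose term is at most $1/2$. The entropy of a distribution is at least one minus its largest probability, so
$$\tfrac12\|b\|^2\le\sum_{u,\sigma_{-i}}\max_{\sigma_i}b^u(\sigma)^2\le\sum_{u,\sigma_{-i}}\max_{\sigma_i}a^u(\sigma)^2\le\frac{\varepsilon^2}{2}\|a\|^2.$$
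The last step is (4), summed over the fibers in direction $i$. Since $\|b\|^2=\operatorname{top}_J(a)$, this proves (iii). ∎

### B.2 Nonnegative vectors are nearly constant

Apply Lemma B.1 with $J=L^2$, so that $|\Omega|=L^{O(1)}$. Put $P_0=\lceil1/\varepsilon\rceil$ and $\mathcal P=\{1/P_0,\dots,(P_0-1)/P_0\}$. Let $\pi_p$ be the product measure on $\{0,1\}^\Omega$ with mean $p$.

**Test points.** For each $p\in\mathcal P$ we construct a set $X_p\subseteq\{0,1\}^\Omega$, of size at most $e^LL^{O(1)}$, that meets every open halfspace of $\pi_p$-measure at least $e^{-L}$.

Every subset of the cube cut out by a halfspace is cut out by one with integer coefficients of $|\Omega|^{O(1)}$ bits: take a basic solution of the separating linear inequalities. List these $2^{L^{O(1)}}$ subsets and keep those of measure at least $1/\lceil e^L\rceil$. By averaging, some point lies in a $1/\lceil e^L\rceil$ fraction of the subsets not yet met. Choosing such points greedily produces $X_p$ in time $2^{L^{O(1)}}$.

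**The groups.** Set
$$\delta=\frac{10\lambda^2(1-\lambda)}{3L}\ \text{ for part (a)},\qquad\delta=0\ \text{ for part (b)}.$$
Let $q=O(L)$ be a common denominator of $\lambda$ and $\delta$. We form a multiset $X=X^0\cup X^+\cup X^-$ in $\{0,1\}^\Omega$.

- For each $x\in\{\mathbf 0\}\cup\bigcup_pX_p$, the part $X^0$ contains $\lambda q$ copies of $x$, $\lambda q$ copies of $\mathbf 1-x$, and $(1-2\lambda)q$ copies of $\mathbf 0$.
- For each $(y_0,y)\in\mathbb Z_q\times\mathbb Z_q^k$, the part $X^\pm$ contains the point $x$ with $x_\sigma=1$ exactly when $(y_0+\langle y,\sigma\rangle)\bmod q<(\lambda\pm\delta)q$. We repeat both parts equally often, just enough that $|X^\pm|\ge L^2|X^0|$.

Two distinct elements of $\Omega$ differ by $\pm1$ in some position. Hence the coordinates of a uniform point of $X^\pm$ are pairwise independent, with mean $\lambda\pm\delta$. Over all of $X$, every coordinate has mean exactly $\lambda$. Also $|X|\le e^{L+o(L)}$, because $q^{k+1}=e^{O(\log^2L)}$.

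The groups are indexed by $U\times X$. Put $N=|U||X|$, and let $\mathcal K\subseteq\mathbb R^{U\times X}$ consist of the vectors
$$f(u,x)=w+\sum_\sigma a^u(\sigma)(x_\sigma-\lambda),\qquad w\in\mathbb R,\ a\in\mathcal W.\tag{5}$$
This subspace contains the constants, and the vector (5) has mean $w$. For such a vector, write
$$V=\frac{\|a\|^2}{|U|},\qquad A=f(u,\mathbf 0)=w-\lambda\tau,\qquad B=f(u,\mathbf 1)=w+(1-\lambda)\tau.$$
By pairwise independence,
$$\text{on }U\times X^\pm,\ f\text{ has mean }w\pm\tau\delta\text{ and variance }(\lambda\pm\delta)(1-\lambda\mp\delta)V.\tag{6}$$

**Lemma B.2.** *Suppose $\varphi$ is unsatisfiable and the vector (5) is nonnegative. Then $|\tau|\le w/\lambda$, the values of $f$ on $U\times X^0$ are at most $w/\lambda$, and*
$$V\le\frac{2AB+O(\varepsilon)w^2}{L}.$$

*Proof.* Since $\mathbf 0,\mathbf 1\in X^0$, we have $A,B\ge0$. From $w=(1-\lambda)A+\lambda B$ and $\tau=B-A$ we get $|\tau|\le A+B\le w/\lambda$. The bound on $U\times X^0$ follows from the identity
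$$\lambda f(u,x)+\lambda f(u,\mathbf 1-x)+(1-2\lambda)f(u,\mathbf 0)=w.$$

Call $u$ *flat* if $\operatorname{top}_J(a^u)\le\varepsilon\|a^u\|^2$. By Lemma B.1(iii), the other blocks carry at most an $\varepsilon$ fraction of $\|a\|^2$. It therefore suffices to prove the stated bound for $\|a^u\|^2$, where $u$ is flat and $a^u\ne0$.

Fix $p\in\mathcal P$ and draw $x\sim\pi_p$. The right side of (5) equals $c_p+Y_1+Y_2$, where
$$c_p=(1-p)A+pB,$$
$Y_1$ is the sum of $a^u(\sigma)(x_\sigma-p)$ over the $J$ largest entries, and $Y_2$ is the sum over the rest. Put $\varsigma^2=p(1-p)\|a^u\|^2$.

Since $\operatorname{Var}Y_1\le\varepsilon\varsigma^2$, we have $\mathbb P(Y_1\le\varsigma)\ge1/2$. The variable $Y_2$ has variance $b^2\ge(1-\varepsilon)\varsigma^2$, and its summands are bounded by $\|a^u\|/\sqrt J=\|a^u\|/L$. For large $L$, Fact A.2 applies to $-Y_2$ with $t=(1-\varepsilon)b\sqrt{2L}$ and gives
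$$\mathbb P(Y_2<-t)\ge e^{-(1-\varepsilon)L}\ge2e^{-L}.$$

By independence, the halfspace $\{Y_1+Y_2<\varsigma-t\}$ has measure at least $e^{-L}$, so it contains a point of $X_p$. Nonnegativity of $f$ at that point gives
$$c_p\ge t-\varsigma\ge(1-2\varepsilon)\varsigma\sqrt{2L},\qquad\text{so}\qquad\|a^u\|^2\le\frac{1+O(\varepsilon)}{2L}\cdot\frac{c_p^2}{p(1-p)}.$$
In particular $A+B>0$. Choose $p\in\mathcal P$ within $1/P_0$ of $A/(A+B)$. Since $p(1-p)\ge1/(2P_0)$,
$$\frac{c_p^2}{p(1-p)}=4AB+\frac{\big((1-p)A-pB\big)^2}{p(1-p)}\le4AB+\frac{2(A+B)^2}{P_0}.$$
Together with $A+B\le w/\lambda$, this proves the lemma. ∎

### B.3 The training set

Let $\Pi$ be the orthogonal projector onto $\mathcal K^\perp$. It is rational and computable by linear algebra. Each group $v\in U\times X$ contains $R=NL^6$ examples, so $n=N^2L^6$. Since $q$ divides $|X|$, the number $\lambda n$ is an integer. With $e_{v,c}$ and $e_v$ denoting standard basis vectors, the examples are
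$$z_{v,c}=\Big(\sqrt{d_v}\,\Big(e_{v,c}-\frac1R\sum_{c'=1}^Re_{v,c'}\Big),\ \frac1L\Pi e_v\Big)\in\mathbb R^n\oplus\mathbb R^N,\qquad c\in[R].$$

- For (a), take $d_v=4$ on $U\times X^+$ and $d_v=1$ elsewhere. The mean squared norm of the examples is $\frac52+O(L^{-2})$.
- For (b), take $d_v=1+\frac{(1-\Pi_{vv})R}{(R-1)L^2}\ge1$. Every example has squared norm $1-1/R+L^{-2}$.

To make the data rational, replace multiplication by $\sqrt{d_v}$ with tensoring by a rational vector of squared length $d_v$. This changes no inner product. Such a vector is easy to find: a fraction $i/j$ equals $ij/j^2$, and the binary expansion of $ij$ writes it as a sum of $O(\log ij)$ squares.

Since $\Pi\mathbf 1=0$, the examples sum to zero. Thus $\zeta_i=-z_i$, and $C$ is a positive multiple of their Gram matrix. The multiple does not affect advantages, so we take it to be $1$.

For any $\omega\in\mathbb R^n$, let $f_v=\frac1R\sum_c\omega_{v,c}$. Expanding the square gives
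$$\frac{\omega^\top C\omega}{n}=\frac1N\sum_vd_v\Big(\frac1R\sum_c\omega_{v,c}^2-f_v^2\Big)+L^4\|\Pi f\|^2.\tag{7}$$

### B.4 Main argument

*Proof of Theorem 2.1.*

**Satisfiable formulas.** In (5), take $w=\lambda$ and let $a$ be an assignment. Then $f\in\mathcal K$ is a $0/1$ vector of mean $\lambda$. Select all examples of the groups with $f_v=1$. This subset has size $\lambda n$, and both terms of (7) vanish.

Now let $\varphi$ be unsatisfiable. For a nonnegative $f\in\mathbb R^N$, put
$$\Delta=\|\Pi f\|,\qquad f'=f-\Pi f+\Delta\mathbf 1.$$
Since $\|\Pi f\|_\infty\le\Delta$, the vector $f'$ is a nonnegative member of $\mathcal K$. Its mean exceeds that of $f$ by $\Delta$. Fix a representation (5) of $f'$, with parameters $w,\tau,V,A,B$.

**Unsatisfiable formulas, part (a).** Let $\omega=\mathbf 1_I$ with $|I|=\lambda n$. Then $f\in[0,1]^N$ has mean $\lambda$, and the first term of (7) is the mean of $d_vf_v(1-f_v)$.

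If $\Delta>L^{-2}$, then (7) exceeds $1$, and (1) gives $\operatorname{adv}(I)<0$. Otherwise $\|f-f'\|_\infty\le2L^{-2}$ and $w=\lambda+O(L^{-2})$. Lemma B.2 gives $\tau=O(1)$ and $V=O(1/L)$. By (6), the mean of $f(1-f)$ on $U\times X^\pm$ is
$$\lambda(1-\lambda)(1-V)\pm(1-2\lambda)\tau\delta+O(L^{-2}).$$
The two parts have weights $d_v=4$ and $d_v=1$, and each holds a fraction $\frac12-O(L^{-2})$ of the groups. Therefore
$$\frac{\mathbf 1_I^\top C\mathbf 1_I}{n}\ge\frac52\lambda(1-\lambda)(1-V)+\frac32(1-2\lambda)\tau\delta-O(L^{-2}).$$
Substituting in (1), with $\operatorname{tr}C/n=\frac52+O(L^{-2})$ and our choice of $\delta$, gives
$$\operatorname{adv}(I)\le V-\frac{2\lambda(1-2\lambda)\tau}{L}+O(L^{-2}).$$
On the other hand,
$$AB=w^2+(1-2\lambda)w\tau-\lambda(1-\lambda)\tau^2\le\lambda^2+\lambda(1-2\lambda)\tau+O(L^{-2}).$$
When we insert this in Lemma B.2, the terms in $\tau$ cancel:
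$$\operatorname{adv}(I)\le\frac{4\lambda^2+O(\varepsilon)}{2L}.\tag{8}$$

**Unsatisfiable formulas, part (b).** Take a weighting with budget $m$ and rescale it to a vector $\omega$ of mean $1$. Cauchy–Schwarz gives $\frac1n\sum\omega_{v,c}^2\ge n/m$. Since $d_v\ge1$, (7) yields
$$\frac{\omega^\top C\omega}{n}\ge\frac nm-1-\operatorname{Var}f+L^4\Delta^2.$$
Here $w=1+\Delta$, and orthogonality gives $\operatorname{Var}f=\operatorname{Var}f'+\Delta^2/N$.

The identity $w=(1-\lambda)A+\lambda B$ implies $4\lambda(1-\lambda)AB\le w^2$. By (6) with $\delta=0$ and Lemma B.2,
$$\operatorname{Var}f'\le\lambda(1-\lambda)V+\frac{w^2}{\lambda^2L^2}\le\kappa w^2,\qquad\text{where }\kappa=\frac{1+O(\varepsilon)}{2L}.$$
Hence, whatever the value of $\Delta$,
$$\operatorname{Var}f-L^4\Delta^2\le\kappa+2\kappa\Delta-(L^4-2)\Delta^2\le\kappa+L^{-2}.$$
The original weighting therefore has discrepancy at least $\frac1n\big(\frac nm-1-\kappa-L^{-2}\big)$, while $\overline G(m)=\frac1n\big(\frac nm-1\big)(1+O(L^{-2}))$. Its advantage is at most
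$$\frac{1+O(\varepsilon)}{2L}\cdot\frac m{n-m}+O(L^{-2}).\tag{9}$$

**Size and running time.** The reduction takes time $\nu^{O(\log L)}2^{L^{O(1)}}$, and
$$\ln n=2\ln N+6\ln L\le2L+o(L)+O(\log L\cdot\log\nu).$$
With $L=\lceil\ln^2\nu\rceil$, the time is quasi-polynomial and $1/(2L)\le(1+o(1))/\ln n$. After rescaling $\varepsilon$, (8) and (9) give (a) and (b). With $L$ a sufficiently large constant, the time is polynomial, which gives the last assertion. ∎

## Appendix C. Analysis of the Rounding Algorithm

Throughout, $n$ is large and constants depend only on $\lambda$. We first analyze steps 3 and 4 for a general Gaussian input.

**Lemma C.1.** *Let $y\sim\mathcal N(c,\Sigma)$, where $c\in[0,1]^n$, $\mathbf 1^\top c=m$ and $\Sigma\mathbf 1=0$. Suppose that $t_n\sqrt{\Sigma_{ii}}\le\min(c_i,1-c_i)$ for all $i$, and that $c^\top Cc+\langle C,\Sigma\rangle\le D$. Then steps 3 and 4 return a set $\widehat I$ with*
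$$\mathbb E\,\mathbf 1_{\widehat I}^\top C\mathbf 1_{\widehat I}\le c^\top Cc+\langle C,\Sigma\rangle+\sum_iC_{ii}\big(c_i(1-c_i)-\Sigma_{ii}\big)+O(D/\ln^2n).$$

*Proof.* Write $\|x\|_C^2=x^\top Cx$ and
$$\Phi(x)=\|x\|_C^2+\sum_iC_{ii}x_i(1-x_i).$$
The claimed bound is $\mathbb E\Phi(y)+O(D/\ln^2n)$.

*Clipping.* Let $\xi$ be a standard Gaussian. For $j=1,2$,
$$\mathbb E|e_i|^j\le\mathbb E(|\xi|-t_n)_+^j\le e^{-t_n^2/2}=\frac1{\sqrt n\,\ln^4n}.$$
Since $\sum_i\sqrt{C_{ii}}\le\sqrt{nD}$, Markov's inequality shows that a reset has probability at most $2/\ln^2n$.

Put $Q=\sum_iC_{ii}(|e_i|+e_i^2)$, so that $\mathbb EQ\le2D/\sqrt n$. A clipped coordinate has $y_i(1-y_i)=-|e_i|-e_i^2$. If there is no reset, then $\|e\|_C\le\sum_i|e_i|\sqrt{C_{ii}}\le\sqrt D/\ln^2n$, and
$$\Phi(f)\le\Phi(y)+Q+2\|y\|_C\|e\|_C+\|e\|_C^2.$$
If there is a reset, then $\Phi(f)\le D\le D+\Phi(y)+Q$. Since $\mathbb E\|y\|_C\le\sqrt D$, we obtain
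$$\mathbb E\Phi(f)\le\mathbb E\Phi(y)+O(D/\ln^2n).$$

*Sampling.* Given $f$, the independently sampled set $F$ satisfies $\mathbb E\|\mathbf 1_F\|_C^2=\Phi(f)$. Also $\mathbf 1^\top y=m$ almost surely, so $|\mathbf 1^\top f-m|\le\sqrt n$. The size error $k=\big||F|-m\big|$ therefore has $\mathbb Ek\le2\sqrt n$.

*Correcting the size.* Write $C$ as the Gram matrix of vectors $x_i$ with $\sum_ix_i=0$. Step 4 samples $k$ indices without replacement, from $F$ or from its complement. In either case the pool has at least $m$ elements. Given $F$, the mean of $\sum_{i\in\widehat I}x_i$ is $\sum_{i\in F}x_i$ times a number in $[0,1]$, and its total variance is at most $kD/m$. The correction thus adds at most $2D\sqrt n/m=O(D/\sqrt n)$ in expectation. ∎

*Proof of Theorem 3.1.* Put $\mathrm{SDP}=p^\top Cp+\langle C,\Gamma\rangle$ and $M=m^2\overline G(m)=\lambda(1-\lambda)Dn/(n-1)$. Since (2) is a relaxation and $\operatorname{adv}^\star\ge0$,
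$$\mathrm{SDP}\le(1-\operatorname{adv}^\star)M+D/n\le D.$$

(i) Apply Lemma C.1 to the two branches of step 2, namely $(c,\Sigma)=(p,0)$ and $(c,\Sigma)=(\lambda\mathbf 1,4\lambda^2\Gamma/t_n^2)$. The second meets the hypotheses because $\Gamma_{ii}\le1/4$. Since $(1-\alpha)4\lambda^2/t_n^2=\alpha$, the terms $\sum_iC_{ii}\Gamma_{ii}$ cancel in the mixture, leaving
$$\mathbb E\,\mathbf 1_{\widehat I}^\top C\mathbf 1_{\widehat I}\le\alpha\,\mathrm{SDP}+(1-\alpha)\lambda(1-\lambda)D+O(D/\ln^2n).$$
Dividing by $M$ gives $\mathbb E\operatorname{adv}(\widehat I)\ge\alpha\operatorname{adv}^\star-O(\ln^{-2}n)$, and $\alpha=(4\lambda^2-o(1))/\ln n$.

(ii) For $\lambda=1/2$ this follows from (i), so assume $\lambda<1/2$. In step 2, draw $y\sim\mathcal N(c,\alpha'\Gamma)$, where
$$c_i=A(1-p_i)+Bp_i,\qquad A=\frac{\lambda}{2(1-\lambda)},\qquad B=\frac12,\qquad\alpha'=\frac{\lambda}{(1-\lambda)t_n^2}.$$
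Then $c=\lambda\mathbf 1+(B-A)(p-\lambda\mathbf 1)$ and $0\le c_i\le1/2$. The inequality of arithmetic and geometric means gives
$$c_i^2\ge4AB\,p_i(1-p_i)=t_n^2\alpha'\Gamma_{ii}.$$
The instance is $\lambda$-perfect, so $c^\top Cc+\alpha'\langle C,\Gamma\rangle\le\mathrm{SDP}\le D/n$. Lemma C.1 therefore applies. With $C_{ii}=D/n$, it gives
$$\frac{\mathbb E\,\mathbf 1_{\widehat I}^\top C\mathbf 1_{\widehat I}}{D}\le(1-\alpha')\lambda(1-\lambda)-\big((B-A)^2-\alpha'\big)\operatorname{Var}p+O(\ln^{-2}n).$$
For large $n$ we have $\alpha'\le(B-A)^2$. Hence $\mathbb E\operatorname{adv}(\widehat I)\ge\alpha'-O(\ln^{-2}n)$, which proves (ii). ∎
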